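# On Zeros in Short Intervals for Continuous Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Short-Interval Problem with exponent $\gamma$ asks whether a given solution of a linear differential equation, with constant algebraic coefficients and algebraic initial values, has a zero in $[t,t+t^{\gamma}]$ for all sufficiently large $t$. We show that this problem is undecidable for every $\gamma$ with $1/2<\gamma<1$. Undecidability holds for a single differential equation, depending on $\gamma$, whose characteristic roots are repeated and purely imaginary and which has only two rationally linearly independent frequencies. The ratio of these frequencies can be any prescribed irrational real algebraic number. We deduce that, with two frequencies, it is also undecidable whether the zeros of one solution eventually separate those of another. Both problems are decidable if there is at most one rationally linearly independent frequency. The Short-Interval Problem is also decidable if there are two and all characteristic roots are simple. All results are unconditional.

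## 1 Introduction

Consider a differential equation
$$f^{(n)}+a_{n-1}f^{(n-1)}+\dots+a_0f=0 \tag{1}$$
whose coefficients and initial values are real algebraic numbers. Its solution is an *exponential polynomial* $f(t)=\sum_j P_j(t)e^{\lambda_jt}$. The $\lambda_j$ are the *characteristic roots*, and their imaginary parts are the *frequencies* of $f$. The zeros of $f$ are the times at which a trajectory of a continuous linear dynamical system meets a hyperplane. The Continuous Skolem Problem asks whether there is such a time, and the Infinite Zeros Problem asks whether there are infinitely many. Neither is known to be decidable or undecidable [2, 4, 5].

This paper asks how long one may have to wait for the next zero. Fix $\gamma>0$. We study two problems about exponential polynomials that are not identically zero.

* The *Short-Interval Problem*: given $g$, does $g$ have a zero in $[t,t+t^\gamma]$ for all sufficiently large $t$?
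* The *Separation Problem*: given $f$ and $g$, does $g$ vanish strictly between any two sufficiently large consecutive zeros of $f$?

The first is a quantitative form of the Infinite Zeros Problem. The second asks whether the conclusion of Sturm's comparison theorem eventually holds. For linear recurrence sequences both are decidable, because the zero set is eventually periodic and its periodic part is computable [3].

Chonev, Ouaknine and Worrell [4] classified the Continuous Skolem Problem by the number of rationally linearly independent frequencies. They reduced it to its time-bounded version when there is at most one frequency, and when there are two and the roots are simple. For two frequencies and repeated roots, they showed that a decision procedure would compute the Diophantine-approximation type of every real algebraic number. A similar result holds for the Infinite Zeros Problem [5]. These hardness results are compatible with decidability, and they say nothing when the ratio of the frequencies is quadratic.

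Our main result is that, for the Short-Interval Problem with $1/2<\gamma<1$, the same classification separates decidable from undecidable cases. In the first two cases the problem is decidable (Theorems 11 and 12). In the third it is undecidable, for every choice of the irrational algebraic ratio, even if the differential equation is fixed and only the initial values vary (Theorem 5). For the ratio $\sqrt2$, the equation can be taken to have integer coefficients. The Separation Problem is likewise decidable for one frequency and undecidable for two (Theorems 11 and 10). We do not settle the Continuous Skolem Problem or the Infinite Zeros Problem, and we leave open the general Short-Interval Problem for exponents outside $(1/2,1)$.

Related undecidability results use operations that are not available here. Richardson [12] and Laczkovich [8] treat functions of one real variable, but need nested expressions such as $\sin(x\sin x^n)$. Adamczewski and Konieczny [1] work with algebraic constants and nested integer parts. Ouaknine, Pouly, Sousa-Pinto and Worrell [10] prove that hyperplane reachability is undecidable for products of matrix exponentials, where each factor has its own time variable. Karimov, Nieuwveld and Ouaknine [7] obtain undecidability for first-order theories built from linear recurrence sequences.

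The proof has two parts. In Section 3 we reduce Hilbert's Tenth Problem to the existence of two real numbers $A$ and $r$ such that $AG_1(r),\dots,AG_m(r)$ are all close to integers, where the $G_i$ are Laurent polynomials. This combines the coding of tuples by digits, familiar from work on Hilbert's Tenth Problem [9], with arguments in the style of Pisot's study of $Ar^j$ modulo one [11].

In Section 4 we build an exponential polynomial that vanishes when an irrational rotation of the circle hits one of several slowly moving targets. As in [4], a large multiple of $1-\cos t$ makes time effectively discrete. The rotation can avoid a target for a long time only if their relative velocity is close to a rational of small denominator. We encode the numbers $G_i(r)$ in these velocities, so that a long gap between zeros corresponds to a solution of the approximation problem. Velocities are used because, unlike positions, they are unchanged when time and angle are both divided by $2\pi$. This keeps all constants algebraic.

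## 2 Mathematical Background

We write $\|x\|$ for the distance from $x$ to the nearest integer. Asymptotic notation refers to a parameter ($r$, $t$ or $T$) tending to infinity. Implied constants may depend on any data held fixed, including the problem instance.

### 2.1 Diophantine Approximation

**Lemma 1.** *Let $x,\beta\in\mathbb R$ and $\omega>0$. If $\|\beta+jx\|>\omega$ for $j=1,\dots,\ell$, then there is a reduced fraction $p/q$ with $1\le q<2/\omega$ and $|x-p/q|\le 1/(q\ell)$.*

*Proof.* Dirichlet's theorem gives a reduced fraction with $1\le q\le\ell$ and $|x-p/q|\le1/(q\ell)$. Some $j\in\{1,\dots,q\}$ satisfies $\|\beta+jp/q\|\le1/(2q)$. Hence $\omega<1/(2q)+1/\ell<2/q$. ∎

Let $a$ be an irrational real algebraic number. Roth's theorem [13] states that $q^{1+\delta}\|qa\|$ is bounded away from zero on the positive integers, for each $\delta>0$. Taking $\delta=1/(2E)$, we see that for fixed $E\geq1$ and all sufficiently large $r$,
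$$\|qa\|\ge\frac1{qr}\qquad(1\le q\le r^E). \tag{2}$$

**Lemma 2.** *Fix $0<\delta<1/2$. Let $\Phi$ be twice continuously differentiable on an interval of length $R$, with $|\Phi''|\ge\mu$. As $\mu R^2\to\infty$, the proportion of the interval on which $\|\Phi\|\le\delta$ tends to $2\delta$.*

*Proof.* For each integer $k\ne0$, van der Corput's estimate [14, Lemma 4.4] bounds the mean of $e^{2\pi\mathrm ik\Phi}$ over the interval by $8(2\pi|k|\mu R^2)^{-1/2}$. Now apply Weyl's criterion. ∎

We also use a standard consequence of inclusion–exclusion. An interval of length $r$ contains $r\varphi(n)/n+O(d(n))$ integers coprime to $n\geq1$, where $\varphi$ is Euler's function and $d$ is the divisor function. So if $n$ is bounded by a fixed power of $r$ and $r$ is large, the interval contains at least one such integer.

### 2.2 Systems of Quadratic Equations

By the Davis–Putnam–Robinson–Matiyasevich theorem [9], there is an integer polynomial $p_U$ such that
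$$U=\{\nu\in\mathbb N:\ p_U(\nu,\boldsymbol x)=0\text{ for some integer vector }\boldsymbol x\}$$
is undecidable. We fix $U$ throughout. We need a description of $U$ that tolerates small denominators.

**Lemma 3.** *For each $h\ge1$ there is a system*
$$F_\ell(y_1,\dots,y_k)=\kappa_\ell\qquad(\ell=1,\dots,s), \tag{3}$$
*with $k,s=O(h)$, in which the $F_\ell$ are integral quadratic forms independent of $\nu$ and the $\kappa_\ell$ are integers computable from $\nu$, such that:*

1. *if $\nu\in U$, then (3) has an integer solution;*
2. *if (3) has a rational solution with a common denominator less than $2^{2^h}$, then $\nu\in U$.*

*Proof.* Introduce an unknown for each subexpression of $p_U$. For each original unknown $x$, introduce further unknowns for $x^2,x^4,\dots,x^{2^h}$. This gives $O(h)$ equations of the forms $x=x'x''$, $x=x'+x''$ and $x=c$, where $c$ is $\nu$ or a fixed integer. Add an unknown $u$ with $u^2=1$, and rewrite the equations as $ux-x'x''=0$, $u(x-x'-x'')=0$ and $ux=c$.

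Item 1 is clear. For item 2, we may negate the solution if necessary so that $u=1$. If an original unknown $x$ were not an integer, then $x^{2^h}$ would have denominator at least $2^{2^h}$. ∎

## 3 An Undecidable Approximation Problem

**Proposition 4.** *For each $h\ge1$ there are integers $m=O(h^3)$ and $J\geq1$ with the following property. From $\nu$ one can compute $G_1,\dots,G_m\in\mathbb Q[X,X^{-1}]$, with all exponents in $[-J,J]$, such that:*

1. *if $\nu\in U$, then there is a sequence of real pairs $(A,r)$ with $A\to1$, $r\to\infty$ and $\|AG_i(r)\|=O(r^{-40})$ for all $i$;*
2. *if $r$ is sufficiently large, $1\le A\le2^{2^h}-1$ and $\|AG_i(r)\|\le r^{-30}$ for all $i$, then $\nu\in U$.*

*Proof.* The unknowns of (3) will appear as digits of $r$ in a large base $T$, at positions
$$v_i=W+100(i+2ki^2)\quad(1\le i\le k),\qquad\text{where } W=3000k^3.$$
These positions are multiples of $100$ in $[W+300,\,11W/10]$. The sums $v_i+v_j$ with $i\le j$ are distinct, since such a sum determines first $i+j$ (by reduction modulo $2k$) and then $i^2+j^2$.

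Writing $F_\ell=\sum_{i\le j}c_{ij}y_iy_j$, put
$$H_\ell(X)=\sum_i2c_{ii}X^{2v_i}+\sum_{i<j}c_{ij}X^{v_i+v_j}.$$
Since the sums are distinct, for any $\boldsymbol y$,
$$\text{the constant term of }H_\ell(X)\Big(\sum_iy_iX^{-v_i}\Big)^2\text{ is }2F_\ell(\boldsymbol y). \tag{4}$$
The list $G_1,\dots,G_m$ consists of:

* (a) $X/D$, where $D=(2^{2^h})!$;
* (b) $X^j$, for each $0\le j\le3W/2$ lying in none of the intervals $[v_i-38,v_i-1]$;
* (c) $H_{\ell,d}=X^{-d}H_\ell-d(d+1)\kappa_\ell X^{-d-2}$, for $1\le\ell\le s$ and $d\in\{24,25,26\}$.

Thus $m=O(h^3)$, and we may take $J=3W$.

**Proof of item 1.** Fix an integer solution $\boldsymbol y$ of (3), and let $T$ tend to infinity through multiples of $D$. Put
$$Y(X)=\sum_iy_iX^{-v_i},\qquad R(X)=X-T-Y(X).$$
The function $Y$ is bounded on $|X|\ge1$. By Rouché's theorem, $R$ therefore has exactly one zero $r$ in that region, and this zero is simple and real. Let $A=1/R'(r)$. Then $r=T+O(T^{-W})$ and $A=1+O(T^{-W})$, which deals with (a).

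Let $G\in\mathbb Z[X,X^{-1}]$, and write $\operatorname{Res}$ for the coefficient of $X^{-1}$. The expansion of $G/R$ at infinity has integer coefficients. On the unit circle we have $1/R=-\sum_{n\ge0}T^{-n-1}(X-Y)^n$. The residue theorem, applied between the unit circle and a large circle, gives
$$AG(r)\equiv\sum_{n\ge0}T^{-n-1}\operatorname{Res}\big(G\,(X-Y)^n\big)\pmod 1.$$
The residues are independent of $T$ and grow at most exponentially in $n$. It thus suffices to show that they vanish for $n\le38$. Expand $(X-Y)^n$ into the terms $\binom nlX^{n-l}(-Y)^l$.

Let $G=X^j$ be as in (b). The term $l=0$ gives a non-negative exponent, and the terms $l\ge2$ give exponents below $-1$. The term $l=1$ contributes only if $j=v_i-n$ with $1\le n\le38$, which is excluded.

Let $G=H_{\ell,d}$. In the product with $X^{-d}H_\ell$, the terms $l\le1$ give positive exponents and the terms $l\ge3$ give exponents below $-1$. All exponents of $H_\ell Y^2$ are multiples of $100$, so the term $l=2$ contributes only when $n=d+1$. By (4), its contribution is then $d(d+1)F_\ell(\boldsymbol y)$. In the product with $X^{-d-2}$, only $l=0$ and $n=d+1$ contribute. The total is $d(d+1)(F_\ell(\boldsymbol y)-\kappa_\ell)=0$.

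**Proof of item 2.** The polynomial $1$ is on the list, so $A=A_0+O(r^{-30})$ for an integer $1\le A_0<2^{2^h}$. Since $A_0$ divides $D$, condition (a) gives $r=T+\theta$, where $T$ is an integer and $\theta=O(T^{-29})$.

Call $j$ *admissible* if both $X^j$ and $X^{j+1}$ occur in (b). For admissible $j$,
$$\|Ar^j\theta\|=\|Ar^{j+1}-TAr^j\|=O(T^{-29}). \tag{5}$$
Every $0\le j\le W$ is admissible. If $j<W$ and $T^j\theta=O(T^{-29})$, then the integer nearest to $Ar^{j+1}\theta$ is $0$, and (5) gives $T^{j+1}\theta=O(T^{-29})$. By induction, $\theta=O(T^{-W-29})$.

It follows from (b) that $\|(A-A_0)T^j\|=O(T^{-30})$ for $0\le j\le W$. The same induction gives $A-A_0=O(T^{-W})$. Hence, for each fixed integer $j$,
$$Ar^j=A_0T^j\big(1+O(T^{-W})\big). \tag{6}$$

We now extract the digits of $z=A_0\theta$. By (5) and (6), for each admissible $j$ there is an integer $n_j$ with $T^jz=n_j+O(T^{-29})$. We have $n_0=0$, and $n_{j+1}=Tn_j$ whenever $j$ and $j+1$ are both admissible. The inadmissible indices in $[0,3W/2)$ form the intervals $[v_i-39,v_i-1]$. Define integers
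$$z_i=n_{v_i}-T^{40}n_{v_i-40}=O(T^{11}),$$
and let $Z(X)=\sum_iz_iX^{-v_i}$. Telescoping up to $j=3W/2-1$ gives
$$z=Z(T)+O(T^{-3W/2}). \tag{7}$$

Fix $\ell$. By (c), the number
$$A_0A\big(H_{\ell,24}(r)-2TH_{\ell,25}(r)+T^2H_{\ell,26}(r)\big)$$
is within $O(T^{-28})$ of an integer. The expression in brackets equals
$$r^{-26}H_\ell(r)\theta^2-\kappa_\ell\big(600r^{-26}-1300Tr^{-27}+702T^2r^{-28}\big).$$
Using (6), (7), $z=O(T^{-W})$ and $\deg H_\ell\le11W/5$, we find that the number equals
$$T^{-26}\big(H_\ell(T)Z(T)^2-2\kappa_\ell A_0^2\big)+O(T^{-3W/10}).$$
Now $H_\ell Z^2$ is a Laurent polynomial in $X^{100}$ with integer coefficients of size $O(T^{22})$. Its positive powers contribute an integer to the last expression, and its negative powers contribute $O(T^{-104})$. By (4),
$$\big\|2T^{-26}\big(F_\ell(z_1,\dots,z_k)-\kappa_\ell A_0^2\big)\big\|=O(T^{-28}).$$
The quantity inside the norm is $O(T^{-4})$, so its nearest integer is $0$. The integer $F_\ell(z_1,\dots,z_k)-\kappa_\ell A_0^2$ is therefore $O(T^{-2})$, and so it vanishes. Thus $(z_1/A_0,\dots,z_k/A_0)$ solves (3), and Lemma 3 gives $\nu\in U$. ∎

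## 4 Undecidability of the Short-Interval Problem

This section proves the following theorem.

**Theorem 5.** *Let $a$ be an irrational real algebraic number and let $1/2<\gamma<1$. There exist $\varepsilon>0$, an equation (1) with coefficients in $\mathbb Q(a)$ and characteristic roots in $\mathrm i(\mathbb Z+a\mathbb Z)$, and a computable sequence $(g_\nu)$ of non-zero solutions with initial values in $\mathbb Q(a)$, such that:*

1. *if $\nu\notin U$, then $g_\nu$ has a zero in $[t,t+t^{\gamma-\varepsilon}]$ for all sufficiently large $t$;*
2. *if $\nu\in U$, then there are arbitrarily large $t$ such that $g_\nu$ has no zero in $[t,t+t^{\gamma+\varepsilon}]$.*

*In particular, the Short-Interval Problem with exponent $\gamma$ is undecidable for solutions of this equation.*

By rescaling time, the frequencies $1$ and $a$ can be replaced by any two rationally linearly independent real algebraic numbers.

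### 4.1 The Construction

We first fix some constants, all independent of $\nu$. Given $h$, take $m$ and $J$ from Proposition 4 and put
$$K=10(m+3),\qquad C=50K,\qquad\Lambda=8C^4\,(2C^2)!\,.$$
Since $m=O(h^3)$, we can fix $h$ such that $\Lambda C^2<2^{2^h}$. Let $L=J+100$. Since $1/2<\gamma<1$, we can fix an odd prime $E$ so large that $Q=\lfloor\gamma E\rfloor-11L$ satisfies
$$2Q>E,\qquad E-Q\ge100L. \tag{8}$$
Put $M=2Q-E$, so that $0<M<E$.

Now fix $\nu$. Let $G_1,\dots,G_m$ be given by Proposition 4, and put $G_0=0$. We use the following functions of time:
$$r=t^{1/E},\qquad P=r^{Q+L},\qquad N=r^{Q+11L}.$$
Note that $N\le t^\gamma\le Nr$.

There are $m+3$ targets, indexed by $\mathcal I=\{\infty,*,0,1,\dots,m\}$. Target $i$ has width of order $1/P_i$ and velocity offset $\Delta_i$, as follows.

| $i$ | $P_i$ | $\Delta_i$ |
|---|---|---|
| $\infty$ | $P$ | $0$ |
| $*$ | $Pr^{7L}$ | $1/(PP_*)$ |
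| $0,\dots,m$ | $Nr^{-35}$ | $1/(PP_i)-G_i(r)/P_i^2$ |

For $i\ne\infty$ we have $\Delta_i=(1+O(r^{-8L}))/(PP_i)$. Informally, target $\infty$ selects a fraction $p/q$, and target $*$ prevents $q$ from being too small. The remaining targets select neighbouring fractions, whose spacing measures the numbers $G_i(r)$.

Define
$$x_i(r)=a+r^{-2Q}+\Delta_i(r),\qquad c_i(t)=\int_t^\infty\big(x_i(u^{1/E})-a\big)\,du.$$
Then $c_i$ is a polynomial in $1/r$ with rational coefficients, and its dominant term is $\eta=(E/M)r^{-M}$. The position of the rotation by $a$ relative to target $i$ is
$$\phi_i(\tau)=a\tau-\frac{c_i(2\pi\tau)}{2\pi}.$$
With $t=2\pi\tau$, we have
$$\phi_i'(\tau)=x_i(r),\qquad|\phi_i''(\tau)|\asymp r^{-2Q-E}. \tag{9}$$
Write $I_n=[2\pi n-\pi,2\pi n+\pi]$.

**Lemma 6.** *From $\nu$ one can compute a non-zero function $g\in\mathbb Q[t,\cos t,\cos at,\sin at]$, of degree bounded independently of $\nu$, with the following properties for all large integers $n$. Here $P_i$ is evaluated at $t=2\pi n$.*

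1. *If $\|\phi_i(n)\|\le1/(20KP_i)$ for some $i\in\mathcal I$, then $g$ has a zero in $I_n$.*
2. *If $g$ has a zero in $I_n$, then $\|\phi_i(n)\|\le1/(KP_i)$ for some $i\in\mathcal I$.*

*Proof.* The main task is to remove fractional powers of $t$. Let $s_i(r)$ be obtained by substituting $c_i$ into the Taylor polynomial of $\sin$ of degree $E$. Then $s_i\in\mathbb Q[1/r]$ has dominant term $\eta$, and $s_i=\sin c_i+O(1/t)$. Put
$$\Pi_i(y)=\prod_{\zeta^E=1}\big(y-s_i(\zeta r)\big),\qquad\Psi_i(y)=\left(\frac{KP_i\,\Pi_i(y)}{E\,\eta^{E-1}}\right)^{2E}.$$
Both belong to $\mathbb Q[t,t^{-1},y]$.

We have $s_i(\zeta r)=(1+o(1))\zeta^{-M}\eta$. As $\zeta$ runs over the $E$-th roots of unity other than $1$, so does $\zeta^{-M}$, and none of these is real. Hence the product of the factors with $\zeta\ne1$ has absolute value at least a constant times $\eta^{E-1}$, uniformly in real $y$. If $y=(1+o(1))\eta$, this product equals $(1+o(1))E\eta^{E-1}$. Since $1/P_i=o(\eta)$, it follows that
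$$\Psi_i(y)^{1/(2E)}=(1+o(1))\,KP_i\,|y-s_i| \tag{10}$$
for real $y$, whenever $\Psi_i(y)\le1$ or $KP_i|y-s_i|\le1$.

Define
$$u_i(t)=t^4(1-\cos t)+(1-\cos at)+\Psi_i(\sin at)-\tfrac12.$$
Let $g$ be $\prod_{i\in\mathcal I}u_i$, multiplied by a fixed power of $t$ that clears denominators. The degree bound holds because the exponents of the $G_i$ are bounded independently of $\nu$. Each $u_i$ is positive at the endpoints of $I_n$, so $g$ is non-zero.

Suppose that $\|\phi_i(n)\|\le1/(20KP_i)$. At $t=2\pi n$, the angle $at$ is within $\pi/(10KP_i)$ of $c_i$ modulo $2\pi$. So $1-\cos at=o(1)$, and (10) gives $\Psi_i(\sin at)\le3^{-2E}$. Thus $u_i(2\pi n)<0$, which proves item 1.

Suppose that $u_i(t)=0$ with $t\in I_n$. Each of the three non-negative terms of $u_i$ is then at most $1/2$. Hence $t=2\pi n+O(t^{-2})$, $\cos at\ge1/2$, and by (10),
$$|\sin at-\sin c_i|\le\frac{1+o(1)}{KP_i}.$$
As $c_i=o(1)$, the angle $at$ is within $(1+o(1))/(KP_i)$ of $c_i$ modulo $2\pi$. Dividing by $2\pi$ proves item 2. ∎

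### 4.2 From Gaps to Solutions

**Lemma 7.** *If $t$ is sufficiently large and $g$ has no zero in $[t,t+10N/r^2]$, then $\nu\in U$.*

*Proof.* The interval contains $I_{n+1},\dots,I_{n+\ell}$, where $2\pi n=t+O(1)$ and $\ell=\lceil N/r^2\rceil$. Here and below, all functions of time are evaluated at $2\pi n$. The $P_i$ vary by a factor $1+o(1)$ over the interval. By (8) and (9),
$$\phi_i(n+j)=\phi_i(n)+jx_i+o(1/N)\qquad(1\le j\le\ell).$$
Lemma 6 therefore gives $\|\phi_i(n)+jx_i\|>1/(25KP_i)$ for these $j$. By Lemma 1, for each $i\in\mathcal I$ there is a reduced fraction $p_i/q_i$ with
$$q_i<CP_i,\qquad\Big|x_i-\frac{p_i}{q_i}\Big|\le\frac{r^2}{q_iN}. \tag{11}$$
Write $p/q$ for $p_\infty/q_\infty$.

**Step 1: the denominators are large.** By (2) and (11),
$$\frac1{qr}\le\|qa\|\le qr^{-2Q}+\frac{r^2}N.$$
The last term is $o(1/(qr))$, so $q\ge r^{Q-1}$.

For $i\ne\infty$, put $d_i=p_iq-pq_i$. Then (11) gives
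$$d_i=qq_i\Delta_i+O\big(r^2(q+q_i)/N\big)=\frac{qq_i}{PP_i}+o(1). \tag{12}$$
In particular $0\le d_i\le2C^2$. If $d_i=0$, then the two reduced fractions coincide. In that case $\Delta_i\le2r^2/(qN)$, and hence
$$q\le3r^2PP_i/N. \tag{13}$$

For $i=*$, inequality (13) reads $q\le3r^{Q-2L+2}$, which is false. So $d_*\ge1$, and (11) and (12) give $q\ge P/(2C)$. For $0\le i\le m$, inequality (13) reads $q\le3r^{-33}P$, which we now know to be false as well. Using (11) and (12) again, we obtain
$$1\le d_i\le2C^2,\qquad\frac{P_0}{2C}\le q_i<CP_0\qquad(0\le i\le m). \tag{14}$$

**Step 2: recovering the numbers $G_i(r)$.** For $0\le i\le m$, let
$$\delta_i=\frac{p_i}{q_i}-\frac pq=\frac{d_i}{qq_i}.$$
By (11) and (14),
$$\delta_0-\delta_i=P_0^{-2}\big(G_i(r)+O(r^{-33})\big).$$
Since $\delta_i\asymp1/(PP_0)$, this also gives $\delta_0/\delta_i=1+O(r^{-8L})$.

Put $A=\Lambda q_0^2/(d_0P_0^2)$. By (14), we have $1\le A\le\Lambda C^2\le2^{2^h}-1$, and each $d_i$ divides $\Lambda$. Using $q_i=q_0d_i\delta_0/(d_0\delta_i)$, we obtain
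$$\frac\Lambda{d_i}(p_0q_i-p_iq_0)=\frac\Lambda{d_i}\,q_0q_i(\delta_0-\delta_i)=A\,\frac{\delta_0}{\delta_i}\,P_0^2(\delta_0-\delta_i)=AG_i(r)+O(r^{-33}).$$
The left-hand side is an integer. Proposition 4 now gives $\nu\in U$. ∎

### 4.3 From Solutions to Gaps

**Lemma 8.** *If $\nu\in U$, then there are arbitrarily large $t$ such that $g$ has no zero in $[t,t+Nr^3]$.*

*Proof.* Let $(A,\rho)$ run through the sequence in Proposition 4(1). We first find a time at which every velocity $x_i$ is close to a suitable fraction. We then adjust the positions of the targets.

**Step 1: the fraction for target $\infty$.** Consider the lattice $\{(q,p-aq):p,q\in\mathbb Z\}$, which has determinant $1$. Take the last convergent of $a$ with denominator at most $\rho^Q$, together with the next convergent. They give a basis of the lattice. Both basis vectors have second component at most $\rho^{-Q}$ in absolute value. By (2), both have first component at most $\rho^{Q+1}$.

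In this basis, the point $A^{-1/2}(\rho^{Q+L},\rho^{L-Q})$ has coordinates $O(\rho^{L+1})$. Replace the first coordinate by a nearest non-zero integer. By Section 2.1, we can replace the second by an integer within distance $\rho$ that is coprime to the first. This gives coprime integers $p,q$ with
$$q=A^{-1/2}\rho^{Q+L}\big(1+O(\rho^{2-L})\big),\qquad p-aq=A^{-1/2}\rho^{L-Q}\big(1+O(\rho^{2-L})\big).$$
Define $r>0$ by $p/q=a+r^{-2Q}$. Then $r=\rho(1+O(\rho^{2-L}))$. From now on, $P$, $N$, $P_i$ and $\Delta_i$ are evaluated at this $r$ unless otherwise stated.

The number $A_1=P^2/q^2$ equals $A(1+O(r^{2-L}))$. Since $L=J+100$,
$$A_1\to1,\qquad\|A_1G_i(r)\|=O(r^{-40})\quad(0\le i\le m). \tag{15}$$

**Step 2: the other fractions.** Choose integers $p',q'$ with $p'q-pq'=1$ and $0\le q'<q$. For real $w>0$,
$$\frac{p'+wp}{q'+wq}=\frac pq+\frac1{q(q'+wq)}. \tag{16}$$
Let $i\ne\infty$ and $0\le\lambda\le4P_*^{-2}$. The value of $w$ at which (16) equals $x_i(r)+\lambda$ is
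$$w_i(\lambda)=\frac1{q^2(\Delta_i+\lambda)}-\frac{q'}q.$$
In this range $\lambda/\Delta_i=O(r^{-4L})$, and so
$$w_i=(1+o(1))P_i/P,\qquad\frac{dw_i}{d\lambda}=-(1+o(1))P_i^2.$$
By the intermediate value theorem, we can choose $\lambda_*\in[0,2P_*^{-2}]$ with $w_*(\lambda_*)\in\mathbb Z$. We can then choose $\lambda\in[\lambda_*,\lambda_*+2P_0^{-2}]$ with $w_0(\lambda)\in\mathbb Z$. For this $\lambda$,
$$\|w_*(\lambda)\|=O(P_*^2/P_0^2)=O(r^{70-6L}).$$
For $0\le i\le m$ we have
$$w_i(\lambda)-w_0(\lambda)=\frac{\Delta_0-\Delta_i}{q^2(\Delta_0+\lambda)(\Delta_i+\lambda)}=A_1G_i(r)\big(1+O(r^{-4L})\big),$$
so (15) gives $\|w_i(\lambda)\|=O(r^{-40})$. In all cases, $\|w_i(\lambda)\|=O(r^{-5}P_i/N)$.

Let $p_i$ and $q_i$ be the numerator and denominator on the left of (16) when $w$ is the integer nearest to $w_i(\lambda)$. Then
$$q_i=(1+o(1))P_i,\qquad x_i(r)+\lambda-\frac{p_i}{q_i}=O\Big(\frac{r^{-5}}{P_iN}\Big).$$
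These estimates also hold for $i=\infty$, with $p_\infty=p$ and $q_\infty=q$, because $\lambda=O(r^{-4L}/(PN))$.

Define $r_1>0$ by $r_1^{-2Q}=r^{-2Q}+\lambda$. Then $r_1=r(1+O(r^{-16L}))$, and so
$$x_i(r_1)-x_i(r)-\lambda=\Delta_i(r_1)-\Delta_i(r)=O\Big(\frac{r^{-6L}}{P_iN}\Big).$$
Let $\tau_1=r_1^E/(2\pi)$ and $B=[\tau_1,\tau_1+r^{E-30L}]$. By (9), $\phi_i'$ varies by $O(r^{-2Q-30L})$ on $B$. Consequently
$$\phi_i'(\tau)-\frac{p_i}{q_i}=O\Big(\frac{r^{-5}}{P_iN}\Big)\qquad(\tau\in B,\ i\in\mathcal I). \tag{17}$$

**Step 3: the positions.** Put $\Phi_i(\tau)=q_i\phi_i(\tau)-p_i\tau$. On $B$ we have $|\Phi_i''|\ge r^{-Q-E}$. By (8),
$$r^{-Q-E}\big(r^{E-30L}\big)^2=r^{E-Q-60L}\to\infty.$$
Apply Lemma 2 to the first half of $B$. The points at which $\|\Phi_i\|\le3/K$ for some $i$ form a proportion at most $6(m+3)/K+o(1)<1$. So there is $\tau_0$ in that half with $\|\Phi_i(\tau_0)\|>3/K$ for every $i\in\mathcal I$.

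The interval $[\tau_0,\tau_0+Nr^3]$ lies in $B$. By (17), each $\Phi_i$ varies by $O(r^{-2})$ on it. For every integer $n$ in this interval, therefore,
$$q_i\|\phi_i(n)\|\ge\|\Phi_i(n)\|>2/K.$$
Since $q_i=(1+o(1))P_i$, Lemma 6(2) shows that $g$ has no zero in $I_n$. The union of these $I_n$ is an interval of length $(2\pi+o(1))Nr^3$, on which $t^{1/E}=(1+o(1))r$. The lemma follows. ∎

*Proof of Theorem 5.* Let $g_\nu$ be the function $g$ of Lemma 6, and let $\varepsilon=1/E$. Since $N\le t^\gamma\le Nr$, items 1 and 2 follow from Lemmas 7 and 8.

Let $d$ bound the total degrees of all the $g_\nu$. Each $g_\nu$ satisfies the equation with characteristic polynomial
$$\prod_{|j|,|l|\le d}\big(x-\mathrm i(j+la)\big)^{d+1}\in\mathbb Q(a)[x],$$
and its derivatives at $0$ are computable elements of $\mathbb Q(a)$. For $a=\sqrt2$, this polynomial has integer coefficients. ∎

**Corollary 9.** *For $1/2<\gamma<1$, it is undecidable, given a solution $g$ of the equation in Theorem 5 and an integer $t_0$, whether $g$ has a zero in $[t,t+t^\gamma]$ for every $t\ge t_0$.*

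*Proof.* The only ineffective ingredient of Lemma 7 is the threshold in (2). This threshold depends only on $a$ and $E$, so it is a single constant that can be built into the reduction. All other thresholds in Proposition 4(2) and Lemmas 6 and 7 are computable from $\nu$. We can thus compute a value $t_0$ for which the property holds if $\nu\notin U$. If $\nu\in U$, it fails for every $t_0$. ∎

## 5 Undecidability of the Separation Problem

To pass from gaps to separation, we use the zeros of a second function to mark off intervals of length roughly $N$.

**Theorem 10.** *Let $a$ be an irrational real algebraic number. The Separation Problem is undecidable for solutions $f,g$ of a certain fixed equation (1) with characteristic roots in $\mathrm i(\mathbb Z+a\mathbb Z)$. The function $f$ can also be fixed.*

*Proof.* Use the construction of Section 4 with $\gamma=3/4$. Since $N^{2E}$ is an integer power of $t$, we can define exponential polynomials
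$$f(t)=t^4(1-\cos t)+N^{2E}(1-\cos at)^E-1,\qquad\tilde g_\nu=\big((f')^2+f^3\big)\,g_\nu.$$
Their degrees are bounded independently of $\nu$, so they satisfy a common equation of the required form.

Let $s<s'$ be consecutive zeros of $f$. If $f<0$ on $(s,s')$, then $(f')^2+f^3$ is negative at a minimum of $f$ in this interval. It is positive just to the right of $s$, where $f^3$ vanishes to higher order than $(f')^2$. So $\tilde g_\nu$ has a zero in $(s,s')$. If $f>0$ on $(s,s')$, we call this interval a *positive excursion*. On a positive excursion, $\tilde g_\nu$ and $g_\nu$ have the same zeros. It therefore suffices to show that $g_\nu$ vanishes on every sufficiently late positive excursion if and only if $\nu\notin U$.

**Case (i): $\nu\notin U$.** If $f$ has a zero $t\in I_n$, with $n$ large, then $t=2\pi n+O(t^{-2})$ and $\|na\|\le1/(2N)$. Between two zeros in the same $I_n$, we have
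$$f''=(1+o(1))t^4+O(N^2)>0,$$
so $f$ is negative there. The endpoints of a late positive excursion thus lie in $I_n$ and $I_{n'}$ with $n<n'$. Evaluating $N$ and $r$ at $2\pi n$, we have $\|(n'-n)a\|\le1/N$. By (2), $n'-n\ge N/r$. Lemma 7 now gives a zero of $g_\nu$ inside the excursion.

**Case (ii): $\nu\in U$.** For large $r$, any $\lceil Nr^2\rceil$ consecutive integers include some $n$ with $\|na\|\le1/(20N)$. Otherwise Lemma 1 would give $q<40N$ with $\|qa\|\le1/(Nr^2)$, contradicting (2).

Take a late zero-free interval $[t,t+Nr^3]$ from Lemma 8. It contains two points $2\pi n$ with $n$ as above, and $f$ is negative at both. Since $f$ is positive at odd multiples of $\pi$, the interval contains a positive excursion. On this excursion $g_\nu$ has no zero. ∎

## 6 Decidable Cases

### 6.1 Background on Semi-Algebraic Sets

Semi-algebraic sets and functions are here defined over the real algebraic numbers. For a tuple $\boldsymbol\alpha$ of real algebraic numbers, write $e^{\boldsymbol\alpha t}=(e^{\alpha_1t},\dots,e^{\alpha_nt})$. Let $\mathbb T$ be the unit circle in $\mathbb C$. We use three facts from [4]. The third is a consequence of Baker's theorem and goes back to [2, Lemma 13].

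* **(F1)** For a semi-algebraic set $D$, the condition $(t,e^{\boldsymbol\alpha t})\in D$ is either eventually true or eventually false, and one can decide which.
* **(F2)** A bounded semi-algebraic function of $e^{\boldsymbol\alpha t}$, defined for all large $t$, converges exponentially fast as $t\to\infty$.
* **(F3)** Let $a$ be an irrational real algebraic number and let $z\in\mathbb T^2$ have algebraic coordinates. There is a constant $c$ such that, for all large $t$, the distance from $(e^{\mathrm it},e^{\mathrm iat})$ to $z$ is at least $t^{-c}$.

We also use the o-minimality of $\mathbb R_{\mathrm{an},\exp}$, the real field with exponentiation and restricted analytic functions [6]. In particular, a bounded function of one variable that is definable in this structure converges at infinity. It is eventually continuously differentiable, and its derivative tends to $0$. The two proofs below refine the corresponding arguments in [4].

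### 6.2 One Linearly Independent Frequency

**Theorem 11.** *The Short-Interval Problem, for any $\gamma>0$, and the Separation Problem are decidable for instances whose frequencies together span a $\mathbb Q$-vector space of dimension at most one.*

*Proof.* After rescaling time, write
$$f(t)=F(t,e^{\boldsymbol\alpha t},\cos t,\sin t),\qquad g(t)=G(t,e^{\boldsymbol\alpha t},\cos t,\sin t),$$
where $F$ and $G$ are polynomials. (For the Short-Interval Problem, take $f=g$.) For large $t$, neither $F(t,e^{\boldsymbol\alpha t},\cos\psi,\sin\psi)$ nor the corresponding expression for $G$ vanishes identically in $\psi$. List the zeros of their product in $[0,2\pi)$ as $\psi_1(t)<\dots<\psi_k(t)$, and label each by the factors that vanish there.

The labels form a word of bounded length. The occurrence of any given word is a semi-algebraic condition on $(t,e^{\boldsymbol\alpha t})$. By (F1), the word is eventually constant and can be computed.

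Each $\psi_j$ is bounded and definable in $\mathbb R_{\mathrm{an},\exp}$, so $t-\psi_j(t)$ is eventually continuous and strictly increasing. It takes each large value $2\pi n$ at exactly one time $t_{n,j}\in[2\pi n,2\pi n+2\pi)$, and $t_{n,1}<\dots<t_{n,k}$. These times are precisely the large zeros of $fg$.

Thus the labels of the large zeros repeat the computed word periodically, which decides the Separation Problem. Moreover, $g$ has either finitely many positive zeros or bounded gaps between them, and the word tells us which. This decides the Short-Interval Problem. ∎

### 6.3 Two Linearly Independent Frequencies and Simple Roots

**Theorem 12.** *Suppose that $g$ has simple characteristic roots and that its frequencies span a $\mathbb Q$-vector space of dimension two. Then either $g$ has finitely many positive zeros, or it has infinitely many with bounded gaps between them. One can decide which case holds. Hence the Short-Interval Problem is decidable for such $g$, for any $\gamma>0$.*

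*Proof.* After rescaling time, write $g(t)=G(e^{\boldsymbol\alpha t},e^{\mathrm it},e^{\mathrm iat})$, where $a$ is irrational and $G$ is a Laurent polynomial. Let
$$V_t=\{z\in\mathbb T^2:G(e^{\boldsymbol\alpha t},z)=0\}.$$
Let $V$ be the set of limits of sequences $z_n\in V_{t_n}$ with $t_n\to\infty$.

By quantifier elimination, the condition $\operatorname{dist}(z,V_t)<\delta$ is a Boolean combination of sign conditions on sums $\sum_jp_j(z,\delta)e^{\beta_jt}$, where the $p_j$ are polynomials and $\beta_1>\beta_2>\cdots$. The eventual sign of such a sum is that of its first non-zero coefficient. So the condition has an eventual truth value, which depends semi-algebraically on $(z,\delta)$. It follows that $V$ is a computable semi-algebraic set, and we can test whether it is finite.

**Case I: $V$ is finite.** If $V_t$ is eventually empty, there is nothing to prove. Otherwise it is eventually non-empty, and by compactness $\max_{z\in V_t}\operatorname{dist}(z,V)$ tends to $0$. By (F2), it does so exponentially fast. The points of $V$ are algebraic, so (F3) gives $(e^{\mathrm it},e^{\mathrm iat})\notin V_t$ for large $t$. Thus $g$ has finitely many positive zeros.

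**Case II: $V$ is infinite.** Put $z(\theta,\psi)=(e^{\mathrm i\psi},e^{\mathrm i(\theta+a\psi)})$ and
$$S_\tau=\{\theta\in[0,2\pi]:\ z(\theta,\psi)\in V_{\tau+\psi}\text{ for some }\psi\in[0,2\pi]\}.$$
By o-minimality, $S_\tau$ eventually consists of a fixed number of points and intervals, whose endpoints converge.

Suppose that all their lengths tend to $0$. Then $V$ lies on finitely many arcs $\{z(\theta,\psi):0\le\psi\le2\pi\}$. Being semi-algebraic with empty interior, $V$ also lies in the zero set of a polynomial that does not vanish identically on $\mathbb T^2$. Each full line $\psi\mapsto z(\theta,\psi)$ is dense in $\mathbb T^2$, so this polynomial restricts to a non-zero analytic function of $\psi$. It therefore has finitely many zeros on each arc, which contradicts the assumption that $V$ is infinite.

So $S_\tau$ contains a fixed open interval for all large $\tau$. The sequence $2\pi na$ modulo $2\pi$ visits this interval with bounded gaps, and each late visit gives a zero of $g$ in $[2\pi n,2\pi n+2\pi]$. ∎
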